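# The cost of corner cutting in regression under shape constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wahl and Espinasse impose positivity on a regression function through the vertices of osculating simplexes. Their model is a tensor product of extended complete Chebyshev systems $1,f_1,\dots,f_J$ in $V$ variables. For fixed $V\ge2$, all $J\ge2$ and small $\varepsilon$, we find the worst-case number of constraints that this method needs for a relative uniform accuracy $\varepsilon$. Its order is $(J^{3/2}/\sqrt\varepsilon)^V$ for polynomials, and $(J^2/\sqrt\varepsilon)^V$ for the worst system, which may depend on $\varepsilon$. The lower bounds hold for every tensor grid, even one chosen with knowledge of the solution. For polynomials of even degree and a design of full rank, they hold on an open set of data. In one variable, we show that the best subdivision into $K$ pieces gives the Bernstein coefficients a condition number $\exp(\Theta(J/K^2))$. We also show that, for $J\ge3$, the volume-minimizing split rule has no rate of convergence valid for all systems.

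**Keywords.** shape constraints, Chebyshev system, osculating simplex, Bernstein subdivision, lower bounds

## 1 Introduction

Consider observations $(X_i,Y_i)_{i=1,\dots,I}$ with $X_i\in[0,1]^V$, and a finite-dimensional space $W$ of functions. We study the problem

$$\min_{F\in W}\ \sum_{i=1}^I\big(Y_i-F(X_i)\big)^2\quad\text{subject to } F\ge0 \text{ on }[0,1]^V.\tag{1}$$

Positivity, applied to $F$ or to a derivative, is the basic shape constraint of Wahl and Espinasse [15]. They subdivide each axis, enclose each arc of the curve $(f_1,\dots,f_J)$ in its osculating simplex, and impose one linear constraint for each tensor product of vertices. Their Theorems 4 and 7 assert convergence to the solution of (1), with no rate.

We ask how far this can be improved by the best choice of split points. For fixed $V\ge2$, the answer is as follows.

| Model | Pieces per axis | Constraints |
|---|---|---|
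| polynomials of degree $J$ in each variable | $\Theta(\sqrt{J/\varepsilon})$ | $\Theta\big((J^{3/2}/\sqrt\varepsilon)^V\big)$ |
| worst Chebyshev system, given $J$ and $\varepsilon$ | $\Theta(J/\sqrt\varepsilon)$ | $\Theta\big((J^2/\sqrt\varepsilon)^V\big)$ |

After a review of earlier work, subsection 1.2 sets the framework. Section 2 treats one variable and the choice of the split point, and section 3 treats several variables. The systems behind the lower bounds are described in section 4. Section 5 concludes, and the proofs are in the Appendix.

### 1.1 State of the art

For polynomials, the vertices of an osculating simplex are the Bernstein coefficients. Their quadratic convergence under subdivision, at fixed degree, is classical [3, 4]. Nairn, Peters and Lutterkort [12] found sharp constants in terms of second differences of the initial coefficients. These coefficients can exceed the uniform norm by a factor of order $2^J$ (Lyche [10]), so the resulting estimate in the uniform norm is exponential in $J$.

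Farouki and Rajan [6] showed that subdivision improves conditioning. Boudaoud, Caruso and Roy [2] bounded the size of an adaptive positivity certificate for a given univariate polynomial. We know of no earlier determination of the joint dependence on the degree and the number of pieces, either for polynomials or for the worst Chebyshev system.

Discretization by point evaluations is a different problem, surveyed in [8]. We compare the two in subsection 4.3.

Our general upper bound uses an auxiliary estimate on the length of Chebyshev curves, Lemma 3. We prove it in full and claim no priority for it. Its proof combines the comparison argument of Borwein and Erdélyi [1], the extremal role of Zolotarev polynomials [14], and a count of level crossings in the manner of Loomis [9]. None of our lower bounds depends on it.

### 1.2 Notations and basic notions

Throughout, $J\ge2$. The symbol $\|\cdot\|$ denotes the uniform norm on the whole domain, or its dual norm. We write $\delta_x$ for evaluation at $x$, and $T_n$ for the Chebyshev polynomial of degree $n$.

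**Assumption A** (as in [15]). The functions $f_0=1,f_1,\dots,f_J$ are of class $C^J$ on $[0,1]$, and the Wronskians of $f_0,\dots,f_j$ are positive for all $j\le J$.

We write $U$ for their span, and $\mathcal P_J$ for the polynomials of degree at most $J$.

**Osculating simplex.** A point of $\mathbb R^J$ is identified with a linear form $L$ on $U$ such that $L(1)=1$. The *vertices* of $[a,b]$ are $L_0=\delta_a,L_1,\dots,L_J=\delta_b$. Here $L_j$ is both a combination of derivatives of order at most $j$ at $a$, and a combination of derivatives of order at most $J-j$ at $b$. We use two known consequences of Assumption A [11, 13].

- **(S1)** The vertices exist, are unique and affinely independent, and depend continuously on $a<b$.
- **(S2)** (De Casteljau's algorithm.) Let $a<c<b$. The polygons $L_0\cdots L_J$ of $[a,c]$ and $[c,b]$, put end to end, arise from that of $[a,b]$ by repeatedly inserting a point of an edge as a vertex and deleting interior vertices.

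Hence the convex hull of the vertices of a subdivision contains every $\delta_x$. It also contains the vertices of every interval lying within one piece.

**Condition number.** Define

$$\kappa(U,K)=\inf\ \max_L\|L\|,$$

where the infimum is over subdivisions into $K$ pieces and $L$ runs over their vertices. We have $\min\{L(F):0\le F\le1\}=(1-\|L\|)/2$. So $(\kappa-1)/2$ is the infimum of the $\varepsilon$ for which some such subdivision accepts $F+\varepsilon\|F\|$ for every $F\ge0$.

## 2 Univariate case

### 2.1 Polynomials

**Theorem 1.** *For all $J\ge2$ and $K\ge1$,*

$$\exp\Big(\frac{J}{200K^2}\Big)\le\kappa(\mathcal P_J,K)\le\exp\Big(\frac{100J}{K^2}\Big).$$

*The points $\sin^2(k\pi/2K)$ achieve the upper bound. If $J\to\infty$ and $J/K^2\to0$, then*

$$\kappa(\mathcal P_J,K)-1\sim\frac{\pi^2J}{8K^2}.$$

Thus of the order of $\sqrt J$ pieces are necessary and sufficient to bring the exponential condition number of the Bernstein basis down to a constant.

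### 2.2 General Chebyshev systems

**Theorem 2.** *Let $m=\lfloor(J+1)/3\rfloor$. Taking the supremum over all systems satisfying Assumption A,*

$$\sup_U\kappa(U,K)\ge\sec\frac{\pi}{2\lceil K/m\rceil}.$$

*In particular the supremum is infinite for $K\le m$. For $K\ge24J$,*

$$1+\frac{J^2}{52K^2}\le\sup_U\kappa(U,K)\le1+\frac{18J^2}{K^2}.$$

The threshold therefore moves from $\sqrt J$ to $J$ pieces. The upper bound involves no constant depending on the system.

### 2.3 The volume-minimizing split point

Section 2.3 of [15] proposes to cut $[a,b]$ at a point $x$ minimizing $\operatorname{vol}(a,x)+\operatorname{vol}(x,b)$, the total volume of the two new simplexes. This rule depends neither on the basis nor on the parametrization, so one might hope that it has a uniform rate as in Theorem 2. It has none. A *round* consists in cutting any or all of the current pieces once by this rule.

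**Theorem 3.** *Let $J\ge3$ and $F(x)=(x-1/4)^2$. There is $c_J>0$ with the following property. For every $n$, there is a smooth system satisfying Assumption A, with $f_j=x^j$ for $j<J$, such that after any $n$ rounds starting from $[0,1]$, every $G\in U$ satisfying the constraints has $\|G-F\|\ge c_J$.*

## 3 Multivariate case

Let $W=U^{\otimes V}$. A *grid* divides axis $v$ into $K_v$ pieces and imposes $\prod_v(K_vJ+1)$ constraints, one for each tensor product of vertices. Every iteration of Algorithm 2 of [15] uses such a grid.

For $F\ge0$ in $W$, let $N(F,\varepsilon)$ be the least number of constraints of a grid that accepts some $G$ with $\|G-F\|\le\varepsilon\|F\|$.

Suppose that $F$ solves (1). With fewer than $N(F,\varepsilon)$ constraints, the computed fit is farther than $\varepsilon\|F\|$ from $F$, whatever the split rule. With a grid attaining $N(F,\varepsilon)$, its root mean square residual is within $\varepsilon\|F\|$ of the optimum. Note that each $F\ge0$ solves (1) for the data $Y_i=F(X_i)$.

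**Theorem 4.** *Let $V\ge2$. There are $c,C,\varepsilon_0>0$, depending only on $V$, such that the following hold for $J\ge2$ and $0<\varepsilon\le\varepsilon_0$.*

1. *If $U=\mathcal P_J$, every $F\ge0$ has $N(F,\varepsilon)\le C(J^{3/2}/\sqrt\varepsilon)^V$. Some $F\ge0$, independent of $\varepsilon$, has $N(F,\varepsilon)\ge c(J^{3/2}/\sqrt\varepsilon)^V$.*
2. *Under Assumption A, every $F\ge0$ has $N(F,\varepsilon)\le C(J^2/\sqrt\varepsilon)^V$. Some system and some $F\ge0$, both depending on $\varepsilon$, have $N(F,\varepsilon)\ge c(J^2/\sqrt\varepsilon)^V$.*
3. *Let $U=\mathcal P_J$ with $J$ even, and suppose that no nonzero element of $W$ vanishes at all the $X_i$. Then the solution of (1) satisfies the lower bound of item 1 for all $(Y_i)$ in a nonempty open set independent of $\varepsilon$.*

The upper bounds use grids that do not depend on $F$. So, in the worst case, adapting the grid to the data gains only a constant factor. By item 3, this case has positive probability whenever the noise has an everywhere positive density, whatever the true regression function.

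## 4 Examples

### 4.1 A chain of circular arcs

This system gives the lower bounds of Theorem 2 and Theorem 4(2). Its curve runs along $m$ almost circular arcs. On each arc the remaining basis functions are very stiff exponentials, so that the simplex is no better than a triangle, as with splines under tension.

Fix $A>0$ and let $R\ge3A$. We work on $[0,M]$ with $M=\lceil(J+1)/3\rceil$, which can be rescaled to $[0,1]$. For $0\le k<M$ and $\sigma\in\{-1,0,1\}$, put

$$E_k(x)=e^{R(kx-k(k+1)/2)},\qquad u_{k,\sigma}(x)=E_k(x)\,e^{\sigma A(x-k-1/2)}.$$

Keep the $J+1$ functions $u_{k,\sigma}$ with the largest exponents $kR+\sigma A$. Let $Q$ be half the sum of those kept with $\sigma=\pm1$. Let $U$ be spanned by the kept functions divided by $Q$.

The *window* $(k,k+1)$ is *full* if its three functions are kept. There are $m$ full windows. For each of them, set

$$\varphi_k=\arctan\sinh\big(A(x-k-\tfrac12)\big),\qquad P_k=\frac{E_k\cosh\big(A(x-k-\frac12)\big)}{Q}.$$

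Then $P_k$, $P_k\cos\varphi_k$ and $P_k\sin\varphi_k$ belong to $U$, and $\sum P_k\le1$. Across its window, $\varphi_k$ increases by $\theta_A=2\arctan\sinh(A/2)<\pi$. The kernel

$$\Psi(x,y)=\sum_{k\text{ full}}P_k(x)P_k(y)\cos\big(\varphi_k(x)-\varphi_k(y)\big)$$

lies in $U\otimes U$ and satisfies $|\Psi|\le1$.

### 4.2 A curve with an almost flat part

For Theorem 3, take $f_j=x^j$ for $j<J$ and $f_J^{(J)}=w$. The function $w$ is smooth, positive, constant on $[0,1/2]$, and uniformly close to $w_0(x)=\max(x-1/2,0)$. Assumption A holds because $w>0$.

The first half of this curve lies almost in a hyperplane. Its simplex has a small volume but a large error, so the volume rule postpones cutting it.

### 4.3 Comparison with point constraints

For polynomials, the factor $J^{3/2}$ is a cost of the simplexes. By [5], if $n>J$, the norm of an element of $\mathcal P_J^{\otimes V}$ is at most $\sec^V(\pi J/2n)$ times its maximum modulus on the product of $n$ Chebyshev nodes per axis.

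Let $\varepsilon\le1/2$, and choose $n=O(J\sqrt{V/\varepsilon})$ so that this factor is at most $(1+\varepsilon)/(1-\varepsilon)$. Add one unknown $t$ and require $\varepsilon t\le G\le t$ at the nodes. Applying the inequality to $G-(1+\varepsilon)t/2$ shows that $G\ge0$ everywhere. These $2n^V$ constraints accept $F+2\varepsilon\|F\|$ for every $F\ge0$. In the worst case, corner cutting thus loses a factor of order at least $\sqrt J$ per variable.

## 5 Perspectives and conclusions

The convergence theorems of [15] can be given a rate that is uniform over all systems, provided the split points are well chosen. For $V\ge2$, no choice improves its order in the worst case.

The lower bounds have three limits. In one variable, Theorems 1 and 2 concern subdivisions serving all functions at once, and an adaptive run on one data set may need fewer pieces. The systems of Theorems 2, 3 and 4(2) depend on the number of pieces, the number of rounds or the accuracy, so they do not describe the eventual behavior for a fixed system. Finally, Theorem 4 concerns tensor grids and leaves open the cost of local refinement by boxes.

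## Appendix: proofs

### Preliminaries to Theorem 1

For $U=\mathcal P_J$, the vertex $L_j$ of $[a,b]$ is the $j$-th Bernstein coefficient. For any $y$,

$$L_j\big((x-y)^r\big)=e_r\Big/\binom Jr,\qquad\text{where}\quad\sum_re_rz^r=\big(1+(a-y)z\big)^{J-j}\big(1+(b-y)z\big)^j.\tag{2}$$

**Lemma 1.** *Let $0<j<J$. Put $y=a+j(b-a)/J$, $s=\sqrt{y(1-y)}$ and $\rho=J(y-a)(b-y)/s^2$. Then $\|L_j\|\le\exp(2e^3\rho)$. If $\rho\le1$ and $\|F\|\le1$, then*

$$L_j(F)=F(y)-\frac\rho2\cdot\frac{s^2F''(y)}{J(J-1)}+O(\rho^{3/2}),\tag{3}$$

*with an absolute constant. If $a=\sin^2\alpha$ and $b=\sin^2\beta$ with $0\le\alpha<\beta\le\pi/2$, then $\rho\le J\sin^2(\beta-\alpha)$.*

*Proof.* The $J$ numbers $a-y$ and $b-y$ in (2) have sum $0$ and sum of squares $S=\rho s^2$. Hence $e_1=0$ and $e_2=-S/2$. For real $u$ we have $|1+uz|^2\le\exp(2u\operatorname{Re}z+u^2|z|^2)$. So the product in (2) has modulus at most $e^{S|z|^2/2}$, and Cauchy's estimate gives $|e_r|\le(eS/r)^{r/2}$.

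Let $\|F\|\le1$. Bernstein's growth inequality states that $|F(z)|\le e^{Jg}$, where $g\ge0$ and $\cosh g=|z|+|1-z|$. For $z=y+\zeta$,

$$|z|\le y+\operatorname{Re}\zeta+\frac{|\zeta|^2}{2y},\qquad|1-z|\le1-y-\operatorname{Re}\zeta+\frac{|\zeta|^2}{2(1-y)}.$$

Thus $\cosh g\le1+|\zeta|^2/2s^2$, and $g\le|\zeta|/s$. Cauchy's estimate gives $|F^{(r)}(y)|/r!\le(eJ/rs)^r$.

Apply $L_j$ to the Taylor expansion of $F$ at $y$. Since $\binom Jr\ge(J/r)^r$, the term of order $r\ge2$ has modulus at most $(\tau/r)^{r/2}$, where $\tau=e^3\rho$. This proves (3).

The bound for $r=2l$ is at most $\tau^l/l!$. The bound for $r=2l+1$ is at most the mean of $\tau^l/l!$ and $\tau^{l+1}/(l+1)!$. So $\|L_j\|\le1+2(e^\tau-1)\le e^{2\tau}$.

Finally,

$$(y-a)(b-y)=s^2\big(b(1-a)+a(1-b)\big)-y^2(1-a)(1-b)-(1-y)^2ab.$$

By the arithmetic-geometric mean inequality, this is at most $s^2\big(\sqrt{b(1-a)}-\sqrt{a(1-b)}\big)^2=s^2\sin^2(\beta-\alpha)$. ∎

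### Proof of Theorem 1

**Upper bound.** For the stated points, Lemma 1 gives $\rho\le\pi^2J/4K^2$, and $e^3\pi^2/2<100$. The end vertices have norm $1$.

**Lower bound.** Some piece has length $h\ge1/K$. Let $y$ be its midpoint, let $d=\lfloor J/2\rfloor$, and take

$$F(x)=(-1)^dT_{2d}(x-y)=\sum_{l=0}^d(-4)^l\frac d{d+l}\binom{d+l}{2l}(x-y)^{2l}.$$

Then $\|F\|\le1$. For $j=d$, formula (2) gives $e_{2l}=\binom dl(-h^2/4)^l$. Hence

$$L_d(F)=\sum_{l=0}^d\binom dl h^{2l}\cdot\frac d{d+l}\binom{d+l}{2l}\Big/\binom J{2l}.$$

For $l\ge1$, the factor after the dot is at least $\frac12\big(\frac{d+l}{eJ}\big)^{2l}\ge60^{-l}$. As $d\ge J/3$, we obtain $L_d(F)\ge(1+h^2/60)^d\ge\exp(J/200K^2)$.

**Asymptotics.** Let $\|F\|\le1$. Bernstein's inequality for the trigonometric polynomial $F(\sin^2\theta)$, together with Markov's inequality, gives

$$s^2|F''(y)|\le J^2+\tfrac12|F'(y)|,\qquad|F'(y)|\le\min(J/s,\,2J^2).$$

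Take $K'$ equal steps in $\theta\in[0,\pi/2]$, and halve those that meet the region $x(1-x)\le1/J$. This adds $O(1+K'/\sqrt J)$ pieces, so we can take $K'\sim K$. On the halved pieces, $s^2|F''|\le2J^2$ and $\rho\le\pi^2J/16K'^2$. On the others, $s^2|F''|\le(1+o(1))J^2$ and $\rho\le\pi^2J/4K'^2$. By (3), $\kappa-1\le(1+o(1))\pi^2J/8K^2$.

Conversely, fix a small $\eta>0$. In any subdivision, some piece contains a subinterval of $\eta\le\theta\le\pi/2-\eta$ of angular length $(\pi/2-2\eta)/K$. The vertex $j=\lfloor J/2\rfloor$ of this subinterval has $\rho\sim J(\pi/2-2\eta)^2/K^2$.

Choose $\lambda\le1$, with $1-\lambda=O_\eta(1/J)$, so that $F(x)=\pm T_J(2\lambda x-1)$ equals $1$ at the point $y$ of Lemma 1. Then $\|F\|=1$ and $s^2F''(y)\sim-J^2$. So (3) gives $L_j(F)-1\sim\rho/2$. Let $\eta\to0$. ∎

### Preliminaries to Theorem 2

**Lemma 2.** *The space of subsection 4.1 has a basis satisfying Assumption A. Fix $J,A,K$ and $h$ with $0<h\lceil K/m\rceil<\theta_A$. For every subdivision into at most $K$ pieces, there are a point $y$ and a form $L$ in the convex hull of the vertices such that*

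$$\Psi(y,y)=1+o(1),\qquad L\big(\Psi(\cdot,y)\big)=\sec\tfrac h2+o(1),\qquad\|L\|\le1+2\sec\tfrac h2+o(1).$$

*Here $R\to\infty$, and the errors are uniform over subdivisions.*

*Proof.* **Assumption A.** List the exponents as $d_1<\dots<d_{J+1}$. Then $Q=\sum q_ie^{d_ix}$ with $q_i\ge0$ and $q_{J+1}>0$. For $j\le J$, the Wronskian of $Q,e^{d_1x},\dots,e^{d_jx}$ is that of $e^{d_1x},\dots,e^{d_jx}$ multiplied by

$$\sum_{i>j}q_ie^{d_ix}\prod_{l\le j}(d_l-d_i).$$

The nonzero terms all have the same sign, so this never vanishes. We can take $f_j=\pm e^{d_jx}/Q$.

**Reduction to one interval.** It suffices to prove the estimates along a subsequence of an arbitrary sequence of subdivisions with $R\to\infty$. Assume that the split points converge. Some full window $(k,k+1)$ contains at most $\lceil K/m\rceil-1$ of the limits. It therefore contains an interval $[a,b]$, free of limits, on which $\varphi=\varphi_k$ increases by $h$. For large $R$, this interval lies within one piece.

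Let $y\in(a,b)$ be the point where $\varphi$ takes its middle value. Let $l$ be the number of kept functions belonging to earlier windows, and let $L$ be the vertex $L_{l+1}$ of $[a,b]$. We claim that

$$\Big\|L-\delta_y-\sec\tfrac h2\,\Big(\delta_y-\frac{\delta_a+\delta_b}2\Big)\Big\|\longrightarrow0.\tag{4}$$

The lemma follows, because $\Psi(x,y)\to\cos(\varphi(x)-\varphi(y))$ in the window.

Inside a window, its own factor $E_k$ dominates all the others exponentially. So each basis function $u_{k',\sigma}/Q$ converges there with all its derivatives. The limits vanish outside the window $k'$, are linearly independent, and span $1,\cos\varphi,\sin\varphi$ on the window $k$. By independence, the unit ball of $U$ has bounded coordinates in this basis for large $R$. It is thus enough to check (4) on each basis function.

**The stiff exponents disappear.** Write $D=d/dx$. By the definition of a vertex,

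$$L(F)=p(D)(QF/E_k)(a)=\tilde p(D)(QF/E_k)(b),$$

with $\deg p\le l+1$ and $\deg\tilde p\le r+1$, where $r=J-2-l$. Hence $p(z)e^{za}=\tilde p(z)e^{zb}$ at every exponent $z$ of $QU/E_k$. These exponents are $0$ and $\pm A$, together with $l$ negative and $r$ positive numbers of order $R$.

Let $\Pi_-$ and $\Pi_+$ be the products of the factors $1-z/d$ over the large negative and the large positive exponents $d$. Euclidean division gives

$$p=p_1\Pi_-+p_0,\qquad\tilde p=\tilde p_1\Pi_++\tilde p_0,$$

with $p_1,\tilde p_1$ affine, $\deg p_0<l$ and $\deg\tilde p_0<r$. Multiply by $c_R>0$ so that the largest coefficient of these four polynomials has modulus $1$, and pass to a convergent subsequence.

At each large negative exponent, $c_Rp_0(z)=c_R\tilde p(z)e^{z(b-a)}$ is exponentially small in $R$. These nodes are $O(R)$ and at least $A$ apart, so Lagrange interpolation gives $c_Rp_0\to0$. Symmetrically, $c_R\tilde p_0\to0$. Also $\Pi_\pm\to1$ coefficientwise.

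Thus the coefficients of $c_RL$, as a combination of derivatives at $a$, converge to those of a form $\alpha\delta_a+\beta\delta_a'$. At $b$ they converge to those of a form $\tilde\alpha\delta_b+\tilde\beta\delta_b'$. The two limits are not both zero, and they agree on $1,\cos\varphi,\sin\varphi$. In particular $\alpha=\tilde\alpha=\lim c_R$.

Since $0<h<\pi$, the tangents to the unit circle at the angles $\varphi(a)$ and $\varphi(b)$ are not parallel. Hence $\alpha\ne0$, and the limit of $L$ is the intersection of these tangents. That point lies at angle $\varphi(y)$ and radius $\sec(h/2)$, so it is the affine combination in (4). On the basis functions of the other windows, both forms in (4) tend to $0$. ∎

**Lemma 3.** *Let $E$ be a real normed space of dimension $d+1\ge2$.*

1. *A continuous curve $\gamma$ on the unit sphere of $E$, along which each nonzero linear form has at most $d$ zeros, has length at most $6d$.*
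2. *If unit vectors $v_1,\dots,v_n$ span $E$, and each linear form has at most $d$ sign changes on them (zeros discarded), then $\sum\|v_{i+1}-v_i\|\le6d$.*

*Proof.* Item 2 follows from item 1. By Descartes' rule for exponential sums, item 1 applies to the normalization of $\sum_ie^{-R(x-i)^2}v_i$ on $[1,n]$. Its value at $x=i$ tends to $v_i$ as $R\to\infty$.

For item 1, parametrize by $[0,1]$. Let $H$ be the Chebyshev space of linear forms composed with $\gamma$, with the uniform norm. The dual norm of $H$ dominates the norm of $E$, so it suffices to bound the length of $x\mapsto\delta_x$. For each $x$ there is $G_x\in H$ with $\|G_x\|=G_x(x)=1$. We use three standard facts [7].

- **(H1)** An element of $H$ with weakly alternating signs at $d+2$ points is zero.
- **(H2)** A nonzero finitely supported measure annihilating $H$ has $d+2$ atoms of alternating signs.
- **(H3)** Some $T\in H$ of norm $1$ satisfies $T(\xi_k)=(-1)^k$ at points $\xi_0<\dots<\xi_d$.

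If $\xi_0>0$, then (H1) gives $T=G_0$. So we may take $\xi_0=0$, and likewise $\xi_d=1$. Each *branch* $[\xi_{k-1},\xi_k]$ contains exactly one zero of $T$. Put $e_x=\delta_x/T(x)$.

**Step 1: comparison with $T$.** Let $x<y$ be interior to a branch on which $T$ goes from $1$ to $-1$. For $\|f\|\le1$, (H1) applied to $T-f$ gives

$$f(x)\ge T(x)\Rightarrow f(y)\ge T(y),\qquad f(y)\le T(y)\Rightarrow f(x)\le T(x).\tag{5}$$

Taking $f=T(x)G_x$ if $T(x)\ge0$, and $f=T(y)G_y$ otherwise, shows that $\Delta=T(x)-T(y)\ge0$.

Suppose $T(y)>0$, and let $X=\|e_y-e_x\|-|1/T(y)-1/T(x)|\ge0$. We claim that

$$\|\delta_x-\delta_y\|\le2\Delta+X.\tag{6}$$

Let $\|f\|\le1$ and $B=f(x)-f(y)$.

If $f(x)>T(x)$, then $f(y)\ge T(y)$. Apply (5) to the convex combination of $f$ and $-G_y$ that equals $T$ at $y$. This gives $(1+T(y))B\le(1+f(y))\Delta$, so $B\le2\Delta$.

Otherwise, apply (5) to the convex combination of $f$ and $G_x$ that equals $T$ at $x$. This gives $(1-T(x))B\le(1-f(x))\Delta$. Evaluating $e_x-e_y$ at $f$ gives $T(x)B\le(1+f(x))\Delta+X$. Adding the two proves (6).

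By symmetry and continuity, (6) holds, with $\Delta=|T(x)-T(y)|$, on every half-branch away from the zero of $T$.

Fix $0<\eta<1$. In branch $k$, remove an interval $(p_k,q_k)$ around the zero, with $|T|=\eta$ at both ends. Take a fine finite partition $Y$ of the remainder, containing all $\xi_k,p_k,q_k$. Let $\Lambda$ list the forms $e_y-e_x$ over its cells $[x,y]$. We shall prove

$$\sum_{\lambda\in\Lambda}\|\lambda\|\le2d/\eta.\tag{7}$$

Summing (6) then gives at most $4d+2d/\eta-2d(1/\eta-1)=6d$. Refining $Y$ and letting $\eta\to0$ finishes the proof.

**Step 2: a common family of test functions.** We construct $\omega_1,\dots,\omega_\nu\in H$ with

$$\sum_j|\omega_j|\le1\text{ on }Y,\qquad\|\lambda\|\le\sum_j|\lambda(\omega_j)|\quad(\lambda\in\Lambda).\tag{8}$$

Let $F$ maximize $\lambda=e_y-e_x$ subject to $|F|\le1$ on $Y$. Then $\lambda(F)\ge\|\lambda\|$. Since $Y$ contains the $\xi_k$, such $F$ range over a bounded set independent of $Y$. So $\lambda(F)<2$ when $Y$ is fine.

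By linear programming duality, $\lambda$ is represented by a measure $\mu$ on $Y$ of total variation $\lambda(F)$, with $F=\operatorname{sign}\mu$ on its support. The measure $e_y-e_x$ has total variation at least $2$, so it differs from $\mu$. Apply (H2) to the difference. As $x,y$ are adjacent in $Y$, the measure $\mu$ has $d$ alternating atoms. So $F$ takes the values $\pm1$ alternately at $d$ points.

Identify $Y$ with $\{1,\dots,n\}$, and extend functions by $f(i+n)=(-1)^df(i)$. Then (H1) holds within any $n$ consecutive integers. Call $(F,s)$ an *alternant* if $F\in H$, $|F|\le1$ on $Y$, and $(s_k)_{k\in\mathbb Z}$ is strictly increasing with $s_{k+d}=s_k+n$ and $F(s_k)=(-1)^k$. Each maximizer yields an alternant. Its *shift* $(-F,(s_{k+1}))$ is another.

For alternants $(F,s)$ and $(G,t)$ with $g=F-G\ne0$, we have $(-1)^kg(s_k)\ge0\ge(-1)^kg(t_k)$. It follows that $s\le t$ or $t\le s$. Otherwise $s_k<t_k$ and $t_l<s_l$ for some $k<l<k+d$. Then $g$ alternates weakly at $s_k,t_k,\dots,t_l,s_l,\dots,s_{k+d-1}$, contrary to (H1).

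Say that $(F,s)$ *precedes* $(G,t)$ if $s\le t$ and

$$(-1)^kg(i)\ge0\quad\text{whenever }t_{k-1}\le i\le s_k.\tag{9}$$

If $s\le t$ and $s\ne t$, then (9) is automatic. Indeed, choose $l\in[k,k+d-1]$ with $s_l<t_l$. A violation at $i$ would make $g$ alternate weakly at $t_{k-1},i,s_k,\dots,s_l,t_l,\dots,t_{k+d-2}$.

Alternants with the same sequence $s$ lie on a line. By (H1), its direction has a constant sign in each gap of $s$, alternating from gap to gap. So these alternants too are totally ordered by precedence.

Keep one alternant for each maximizer up to sign. Fix one of their sequences, and replace every alternant by its first shift (forward or backward) lying above that sequence. Sort them as $(F_1,s^1),\dots,(F_\nu,s^\nu)$, and append the shift of the first, so that $F_{\nu+1}=-F_1$. Each precedes the next.

Given $i$, choose $k$ with $s^1_k\le i<s^1_{k+1}$. By (9), $(-1)^kF_j(i)$ does not decrease from $j$ to $j+1$ while $s^{j+1}_k\le i$. It does not increase once $s^j_k\ge i$. This sequence is therefore unimodal, with opposite end values, and its total variation is at most $2$.

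For $\lambda\in\Lambda$, the sequence $\lambda(F_j)$ has opposite end values and reaches modulus at least $\|\lambda\|$. Its total variation is at least $2\|\lambda\|$. So $\omega_j=(F_{j+1}-F_j)/2$ satisfies (8).

**Step 3: counting zeros.** Let $f\in H$ and let $t$ be a generic real number. The function $f-tT$ has at most $d$ zeros. It has one in $(p_k,q_k)$ unless $t$ lies between $e_{p_k}(f)$ and $e_{q_k}(f)$. It also has one in each cell $[x,y]$ for which $t$ lies between $e_x(f)$ and $e_y(f)$. So these cells are no more numerous than the exceptional indices $k$. Integrating over $t$,

$$\sum_{\lambda\in\Lambda}|\lambda(f)|\le\sum_{k=1}^d|e_{p_k}(f)-e_{q_k}(f)|\le\frac1\eta\sum_{k=1}^d\big(|f(p_k)|+|f(q_k)|\big).$$

Summing over $f=\omega_j$ and using (8) gives (7). ∎

### Proof of Theorem 2

**Lower bound.** Let $0<h<\pi/\lceil K/m\rceil$, and choose $A$ so large that Lemma 2 applies. Since $|\Psi|\le1$, it gives $\sup_U\kappa(U,K)\ge\sec(h/2)$. Let $h$ increase to its limit. For $K\ge m$, the bound $1+J^2/52K^2$ follows from $\sec u\ge1+u^2/2$, $\lceil K/m\rceil\le2K/m$ and $m\ge J/4$.

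**Upper bound.** For an interval $[a,b]$, write its edges as $L_{j+1}-L_j=\ell_jv_j$, with $\ell_j>0$ and $\|v_j\|=1$. Put

$$\ell=\sum_j\ell_j,\qquad s=\|\delta_b-\delta_a\|,\qquad t=\sum_j\|v_{j+1}-v_j\|,\qquad\chi=\max_j\|L_j\|-1.$$

The vertex $L_k$ differs from a point of the chord $[L_0,L_J]$ by $\ell^{-1}\sum_{i<k\le j}\ell_i\ell_j(v_i-v_j)$. Hence $\chi\le\ell t/4$. Also $s\ge\ell(1-t)$. Therefore

$$t\le\tfrac12\ \Longrightarrow\ \chi\le st/2\le(s+t)^2/8.\tag{10}$$

For any subdivision, Lemma 3(1) gives $\sum s\le6J$.

The edges lie in the $J$-dimensional space $\{L:L(1)=0\}$ and span it. A linear form has at most $J-1$ sign changes on the $J$ edges of $[0,1]$. The operations in (S2) split an edge into positive multiples of itself or add two adjacent edges, and neither creates a sign change. So Lemma 3(2) applies to the list of all edge directions of the subdivision, and $\sum t\le6(J-1)$.

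By (S1), $\chi$ is continuous in $(a,b)$. It also tends to $0$ uniformly with $b-a$. To see this, let $f\in U$ take the value $j$ at the $j$-th vertex of $[0,1]$. All edges lie in the cone spanned by the edges of $[0,1]$. On this cone $L(f)\ge c_U\|L\|$ for some $c_U>0$. Thus $\chi\le\ell\le(f(b)-f(a))/c_U$.

Let $\eta=18J^2/K^2\le1/32$. Starting from $0$, take successive intervals with $\chi=\eta$ until the remaining interval has $\chi\le\eta$. By (10), each interval but the last has $s+t\ge\min(1/2,\sqrt{8\eta})=12J/K$. As $\sum(s+t)<12J$, there are at most $K$ intervals. Further cuts do not increase the largest norm of a vertex. ∎

### Proof of Theorem 3

We use the system of subsection 4.2.

**The volume.** For $0\le i<J$, let $A_i(F)$ and $B_i(F)$ be the $i$-th Bernstein coefficients, of degree $J-1$ on $[a,b]$, of the Taylor polynomials of degree $J-1$ of $F$ at $a$ and at $b$. The form $A_i$ involves derivatives of order at most $i$, and $B_i$ those of order at most $J-1-i$. They agree on $\mathcal P_{J-1}$, and

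$$(B_i-A_i)(f_J)=(-1)^{J-1-i}M_i,\qquad M_i=\frac1{(J-1)!}\int_a^bw(u)(u-a)^{J-1-i}(b-u)^i\,du.$$

Hence $L_0=A_0$, $L_J=B_{J-1}$, and for $0<j<J$,

$$L_j=\frac{M_jA_{j-1}+M_{j-1}A_j}{M_{j-1}+M_j}=\frac{M_jB_{j-1}+M_{j-1}B_j}{M_{j-1}+M_j}.$$

The projections of the $A_i$ on the first $J-1$ coordinates span a simplex of volume proportional to $(b-a)^{J(J-1)/2}$. The relations above are triangular, so

$$\operatorname{vol}(a,b)=C_J\,(b-a)^{J(J-1)/2}\,\frac{\prod_{i=0}^{J-1}M_i}{\prod_{j=1}^{J-1}(M_{j-1}+M_j)}\le C_JM_{J-1}.\tag{11}$$

This expression extends continuously to all continuous $w\ge0$ and all $a\le b$, with value $0$ when the $M_i$ vanish. It is monotone under inclusion of intervals, by (S2) and continuity.

**The limit $w=w_0$.** Let $b=1/2+H$ with $H>0$, and let $a=1/2+t$ with $t\ge0$ small. Then $M_i=(H-t)^JN_i(t)$, where $N_i(t)$ is a positive multiple of $t+(H-t)\frac{J-i}{J+1}$. Each $N_i$ increases with $t$. So (11) gives

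$$H\,\frac{d}{dt}\log\operatorname{vol}(\tfrac12+t,b)\Big|_{t=0^+}\le-\frac{J(J+1)}2+\sum_{i=0}^{J-1}\frac{i+1}{J-i}<0.$$

On the other hand, $\operatorname{vol}(0,1/2+t)=O(t^2)$ by (11). A cut slightly to the right of $1/2$ thus gives a total volume below $\operatorname{vol}(1/2,b)$. By monotonicity, no cut in $[0,1/2]$ does so. Every optimal cut of $[0,b]$ therefore lies strictly to the right of $1/2$.

**Perturbation.** By continuity and compactness, for each $\beta>1/2$ there are $\beta'>1/2$ and $\eta>0$ with the following property. If $\|w-w_0\|\le\eta$ and $b\in[\beta,1]$, every optimal cut of $[0,b]$ is at least $\beta'$. Apply this $n$ times, starting from $\beta=1$. For $w$ close enough to $w_0$, no cut falls in $[0,1/2]$ during $n$ rounds.

On $[0,1/2]$, the space $U$ restricts to $\mathcal P_J$. So an accepted $G$ has nonnegative Bernstein coefficients on that interval. These polynomials form a closed cone depending only on $J$, whose nonzero elements have no interior zero. Hence $F$ is at a positive distance $c_J$ from this cone. ∎

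### Proof of Theorem 4

**Upper bounds.** The norm of a tensor product of vertices is at most the product of their norms. By Theorem 1, we can make this product at most $1+2\varepsilon$ with $K_v=O(\sqrt{JV/\varepsilon})$ for polynomials. By Theorem 2, $K_v=O(J\sqrt{V/\varepsilon})$ suffices in general. The grid then accepts $F+\varepsilon\|F\|$ for every $F\ge0$.

**Slices.** Suppose that a grid accepts $G$ with $\|G-F\|\le\varepsilon\|F\|$. Fix all variables except $x_v$, and call the resulting functions $\bar F$ and $\bar G$. Let $L$ be in the convex hull of the vertices of axis $v$. Point evaluations lie in the hulls for the other axes, so $L(\bar G)\ge0$. Hence

$$-L(\bar F)\le\varepsilon\,\|L\|\,\|F\|.\tag{12}$$

**Item 1.** Let $d=\lfloor J/2\rfloor$ and

$$q(x)=T_d\Big(\frac2V\sum_{v=1}^Vx_v-1\Big).$$

We prove the lower bound for $F=\tilde q^{\,2}$, for every $\tilde q\in W_d=\mathcal P_d^{\otimes V}$ in a neighborhood of $q$ independent of $\varepsilon$.

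Choose a zero $2y_0-1$ of $T_d$ with modulus at most $1/\sqrt2$. Then $I_0=[y_0-0.1,\,y_0+0.1]\subset[0.04,0.96]$. Given $v$ and $y\in I_0$, set $x_v=y$, one other coordinate equal to $2y_0-y$, and the rest equal to $y_0$. At this point $q=0$, and every partial derivative of $q$ has modulus at least $2d/V$.

For $\tilde q$ near $q$, we can adjust that other coordinate to keep a zero, uniformly in $y\in I_0$. We obtain $\|F\|\le2$ and, for each $v$ and $y\in I_0$, a slice with

$$\bar F(y)=0,\qquad\bar F''(y)\ge4d^2/V^2.$$

Suppose that a piece of axis $v$ contains an interval of length $h$ within $I_0$. Apply Lemma 1 to the vertex $L_d$ of this interval, using the slice for the point $y$ of that lemma. Here $\rho$ lies between two absolute positive multiples of $Jh^2$. So there are $c_1,c_2>0$, depending only on $V$, such that

$$Jh^2\le c_1\ \Longrightarrow\ \|L_d\|\le2\ \text{ and }\ L_d(\bar F)\le-c_2Jh^2.$$

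By (12), $c_2Jh^2\le4\varepsilon$ in that case. For $\varepsilon\le c_1c_2/5$, this excludes $h=\sqrt{5\varepsilon/(c_2J)}$. Covering $I_0$ thus takes $K_v\ge0.2\sqrt{c_2J/(5\varepsilon)}$ pieces on every axis. Multiplying the numbers $K_vJ+1$ gives the bound.

**Item 2.** Take the system of subsection 4.1 with $A=2$, so that $\theta_A>1$. Let

$$F(x)=\sum_{v=2}^V\big(1-\Psi(x_1,x_v)\big),\qquad h=9\sqrt{V\varepsilon}\le1,\qquad K=m\lfloor1/h\rfloor.$$

Then $0\le F\le2V$. Suppose that $K_v\le K$ for some $v$. Take $L$ and $y$ from Lemma 2, and set all the other variables equal to $y$. As $R\to\infty$,

$$-L(\bar F)\ge\sec\tfrac h2-1-o(1)\ge\tfrac{81}8V\varepsilon-o(1),$$

while $\|L\|\le4$ for large $R$. This contradicts (12), whose right side is at most $8V\varepsilon$. The errors are uniform over grids, so one large $R$ forces $K_v>K\ge J/(8h)$ on every axis.

**Item 3.** Now $J=2d$. Give $W$ the inner product $\langle F,G\rangle=\sum_iF(X_i)G(X_i)$. The solution of (1) is the projection of the unconstrained fit onto the cone of nonnegative functions. The unconstrained fit is a surjective linear function of $(Y_i)$. So it suffices to find a nonempty open subset of $W$ that projects to squares $\tilde q^{\,2}$ with $\tilde q$ near $q$.

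The polynomial $q$ is a product of $d$ distinct affine factors. Each involves every variable, and their zero sets are parallel hyperplanes crossing the open cube. An element of $W$ therefore vanishes on the zeros of $q$ in the open cube exactly when it belongs to $qW_d$.

Choose $r=\dim W-\dim W_d$ of these zeros, $z_1,\dots,z_r$, whose evaluations have common kernel $qW_d$. Since $\nabla q(z_i)\ne0$, they extend to zeros $z_i(\tilde q)$ of $\tilde q$ in the cube, depending smoothly on $\tilde q$. Let $\Gamma_z\in W$ represent evaluation at $z$ for the inner product, and define

$$\Phi(\tilde q,t)=\tilde q^{\,2}-\sum_{i=1}^rt_i\,\Gamma_{z_i(\tilde q)}.$$

The derivative of $\Phi$ at $(q,0)$ is bijective, because the $\Gamma_{z_i}$ form a basis of $(qW_d)^\perp$. Thus $\Phi$ maps the set where $\tilde q$ is near $q$ and all $t_i>0$ are small onto a nonempty open set. For such parameters and every $G\ge0$ in $W$,

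$$\big\langle\Phi(\tilde q,t)-\tilde q^{\,2},\,G-\tilde q^{\,2}\big\rangle=-\sum_it_i\,G\big(z_i(\tilde q)\big)\le0.$$

So the projection of $\Phi(\tilde q,t)$ is $\tilde q^{\,2}$, and the proof of item 1 applies to it. ∎
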